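\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\ev}[2]{\bigl\langle #1\bigr\rangle_{#2}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\SPSR}{SPSR}

\title{A Short Proof of Unbiasedness for the Quantum Policy Gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In fully quantum reinforcement learning (QRL), one parameterized policy circuit interacts repeatedly with a quantum environment, and rewards are read out only at the end. Tavakoli and Heidari proved that shifting the parameters of a single, geometrically sampled policy block gives an unbiased estimate of the gradient of the infinite-horizon return. Their argument differentiates the finite-horizon returns, proves that the derivatives converge uniformly, unrolls a gradient recursion, and then removes the horizon. We give a short, self-contained proof that needs none of these four steps. Following the classical performance-difference method, we change the parameter one block at a time. The difference quotient of the return becomes a geometrically dominated series, and one limit gives both differentiability and unbiasedness. The finite-horizon theorem is a special case. We also show that the smoothness hypothesis of the accompanying convergence theorem always holds.
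\end{abstract}

\section{Introduction}

Policy-gradient methods in reinforcement learning (RL) improve an agent by stochastic gradient ascent on its expected discounted return. They rely on a formula that writes the gradient as an average of quantities the agent can sample \cite{SMSM00}.

Tavakoli and Heidari \cite{TH26} recently obtained such a formula for a model of quantum reinforcement learning (QRL) in which the policy, the environment, and the reward memory are all quantum. Their estimator draws a geometric time $\tau$, applies a parameter shift to the policy block at that time only, and measures the return from then on. Their main theorem \cite[Theorem~1]{TH26} says that this estimator is unbiased.

The difficulty is that each parameter is shared by infinitely many blocks. The proof in \cite[Appendix~B]{TH26}, the only earlier proof we know of, handles this in two rounds. The first establishes differentiability. It shifts each gate occurrence separately, bounds the derivative of the reward at time $t$ by a multiple of $t+1$, derives a uniform Cauchy estimate, and invokes the theorem on differentiating a limit. The second round computes the derivative. It unrolls a product-rule recursion at a finite horizon, in the manner of \cite{SMSM00}, and removes the horizon by dominated convergence. Another familiar route differentiates each reward and regroups the resulting double sum (see \cite{Sib26} for a classical finite-horizon account). At infinite horizon, that route still needs the derivative bounds of the first round.

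Several ingredients have earlier sources. The shift rules come from \cite{MNKF18,SBG19,WIWL22}, and Wang et al.\ \cite{WYS26} shift one uniformly sampled block of a finite recurrent circuit. In classical RL, unbiased gradients are obtained from geometric horizons in \cite{ZKZB19}, and from differences of two rollouts in \cite{BKK20}. The work closest to our argument is the performance-difference lemma of Kakade and Langford \cite{KL02} and the sensitivity analysis of Cao and coauthors \cite{CC97,CG04}, which treats performance differences and performance gradients of Markov processes together. The idea of comparing two policies before differentiating belongs to that literature. We use it here to shorten the proof of the quantum theorem.

\paragraph{Our contributions.}
We prove the unbiasedness theorem in full, including existence and differentiability of the return (Lemma~\ref{lem:value} and Theorem~\ref{thm:main}). The proof uses one scalar function $f_t(h,s)$ for each time $t$. It is the return from time $t$ on when the earlier blocks are shifted by $h$, block $t$ is shifted by $s$, and the later blocks are left alone. Telescoping gives
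\[
 v_{\theta+he_k}-v_\theta=\sum_{t\ge0}\gamma^t\bigl(f_t(h,h)-f_t(h,0)\bigr),
\]
and we divide by $h$ and let $h\to0$. Only the variable $s$ is differentiated, and it occurs in a single block. The shift rule identifies this derivative with the algorithm's output, and also bounds it uniformly in $t$. The occurrence counting, the uniform convergence of derivatives, and the gradient recursion all disappear. From analysis we need only the mean value theorem and one termwise limit in a geometrically dominated series.

We then deduce the other two theorems of \cite{TH26}, on convergence and on finite horizons. For the former, we prove the Lipschitz bound on the gradient that is assumed there. No result of \cite{TH26} is used in any proof.

\section{Preliminaries}

\subsection{Quantum states, observables, and channels}

States are density operators, observables are bounded Hermitian operators, and channels are completely positive trace-preserving maps. The Hilbert space may be infinite-dimensional. We write $\ev{O}{\rho}=\Tr(O\rho)$, and $\|O\|$ for the operator norm. The adjoint of a channel $\mathcal N$ is defined by $\ev{\mathcal N^\dagger(O)}{\rho}=\ev{O}{\mathcal N(\rho)}$. Since $\mathcal N$ maps states to states, $\|\mathcal N^\dagger(O)\|\le\|O\|$.

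\subsection{Shift rules}

Let $c_\pm=(\sqrt2\pm1)/(2\sqrt2)$, so that $c_++c_-=1$ and $c_+-c_-=1/\sqrt2$. The two-term and four-term shift rules \cite{WIWL22} are
\begin{align*}
 D_1f(s)&=\tfrac12\bigl[f(s+\tfrac\pi2)-f(s-\tfrac\pi2)\bigr],\\
 D_2f(s)&=c_+\bigl[f(s+\tfrac\pi4)-f(s-\tfrac\pi4)\bigr]
          -c_-\bigl[f(s+\tfrac{3\pi}4)-f(s-\tfrac{3\pi}4)\bigr].
\end{align*}
They multiply $e^{i\ell s}$ by $i\sin\frac{\ell\pi}2$ and by $2i(c_+\sin\frac{\ell\pi}4-c_-\sin\frac{3\ell\pi}4)$, respectively. The multiplier of $D_m$ equals $i\ell$ for integers $|\ell|\le m$, and the absolute values of the coefficients of $D_m$ sum to $m$. Hence every trigonometric polynomial $f$ of degree at most $m\in\{1,2\}$ satisfies
\begin{equation}\label{eq:shift}
 f'=D_mf,\qquad \sup|f'|\le2\sup|f|.
\end{equation}
The bound is a case of Bernstein's inequality, obtained here by M.~Riesz's classical argument.

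\section{Fully quantum reinforcement learning framework}

This section recalls the model of \cite{TH26}.

\subsection{Policy, environment, and reward accumulation channels}

The system has registers $S$, $A$, and $R$ for the state, the action, and the current reward, and a memory $C$ with one cell $C^{(t)}$ per time step. The interaction block at time $t$ is
\[
 \Phi_\theta^{(t)}=\mathcal G^{(t)}\circ\mathcal E^{(t)}\circ\Pi_\theta,
 \qquad \theta\in\mathbb R^d.
\]
The policy $\Pi_\theta$ is a parameterized circuit that acts on $A$, controlled by $S$ in a trainable basis. The environment $\mathcal E^{(t)}$ updates $S$ and $R$ under the control of $A$, and $\mathcal G^{(t)}$ records the reward in $C^{(t)}$. These two channels may depend on $t$, but not on $\theta$. For a fixed initial state $\rho^{(0)}$, put
\[
 \Phi_\theta^{(T:t)}=\Phi_\theta^{(T-1)}\circ\dots\circ\Phi_\theta^{(t)},
 \qquad
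 \rho_\theta^{(t)}=\Phi_\theta^{(t:0)}(\rho^{(0)}).
\]
The reward at time $t$ is an observable $\widehat R^{(t)}$ on $C^{(t)}$. We use only two features of this model.
\begin{itemize}
\item[(H1)] Each block is a finite composition of channels independent of $\theta$ and rotation gates $e^{-i\theta_kP/2}$, where $P=P^\dagger$ and $P^2=I$. The parameter $\theta_k$ occurs in $m_k\in\{1,2\}$ rotations per block.
\item[(H2)] Later blocks leave stored rewards unchanged: $(\Phi_\theta^{(j)})^\dagger(\widehat R^{(t)})=\widehat R^{(t)}$ for all $j>t$ and all $\theta$.
\end{itemize}
Both belong to the setting of the original proof. See Equation~(1) and the hypothesis of Lemma~2 in \cite{TH26} for (H1), and the hypothesis of Proposition~4 there for (H2). Appendix~\ref{app:examples} shows that the theorem is false if either is dropped.

\subsection{Value observable and discounted return}

Throughout the paper, $0\le\gamma<1$ and $\|\widehat R^{(t)}\|\le R_{\max}$ for all $t$. We set $B=R_{\max}/(1-\gamma)$ and $\gamma^0=1$. The value observables and the returns are
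\[
 V_\theta^{(T:t)}=\bigl(\Phi_\theta^{(T:t)}\bigr)^\dagger
   \Bigl(\sum_{j=t}^{T-1}\gamma^{j-t}\widehat R^{(j)}\Bigr),
 \qquad
 v_\theta^{(T)}=\ev{V_\theta^{(T:0)}}{\rho^{(0)}},
 \qquad
 v_\theta=\lim_{T\to\infty}v_\theta^{(T)}.
\]

\section{Quantum policy gradient}

The last limit exists by comparison with a geometric series, as Appendix~\ref{app:value} verifies.

\begin{lemma}\label{lem:value}
The limit $V_\theta^{(t)}=\lim_{T\to\infty}V_\theta^{(T:t)}$ exists in norm. With $O_\theta^{(t)}\coloneqq\widehat R^{(t)}+\gamma V_\theta^{(t+1)}$, we have
\[
 \|O_\theta^{(t)}\|\le B,
 \qquad
 V_\theta^{(t)}=\bigl(\Phi_\theta^{(t)}\bigr)^\dagger\bigl(O_\theta^{(t)}\bigr),
 \qquad
 v_\theta=\sum_{t\ge0}\gamma^t\ev{\widehat R^{(t)}}{\rho_\theta^{(t+1)}}.
\]
\end{lemma}

Let $e_1,\dots,e_d$ be the coordinate vectors of $\mathbb R^d$. In our notation, the shared parameter-shift rule of \cite{TH26} is
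\[
 \SPSR_k\bigl(\rho,\Phi_\theta^{(t)},O\bigr)=D_{m_k}f(0),
 \qquad\text{where } f(s)=\ev{O}{\Phi^{(t)}_{\theta+se_k}(\rho)}.
\]

\subsection{Infinite-horizon optimization}

Algorithm~\ref{alg:pg} is given a suffix-value estimator $\widehat V_\theta^{(t)}$ with the correct mean on every state $\rho$:
\begin{equation}\label{eq:suffix}
 \ev{\widehat V_\theta^{(t)}}{\rho}=\lim_{T\to\infty}\ev{V_\theta^{(T:t)}}{\rho}.
\end{equation}

\begin{algorithm}[ht]
\caption{One iteration of the quantum policy gradient of \cite{TH26}}
\label{alg:pg}
\begin{algorithmic}[1]
\State \textbf{Input:} parameters $\theta$ and step size $\alpha$
\For{$k=1,\dots,d$}
 \State Draw $\tau$ with $\Pr(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$
 \State $\widehat g_k\gets\SPSR_k\bigl(\rho_\theta^{(\tau)},\Phi_\theta^{(\tau)},
   \widehat R^{(\tau)}+\gamma\widehat V_\theta^{(\tau+1)}\bigr)/(1-\gamma)$
\EndFor
\State \textbf{return} $\theta+\alpha\widehat g$
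\end{algorithmic}
\end{algorithm}

On a device, the expectation values in $\SPSR_k$ are replaced by sample averages. Any integrable replacement that is unbiased given $\tau$ leaves $\E[\widehat g_k]$ unchanged, so the next theorem covers that case too.

\begin{theorem}[Unbiased gradients; Theorem~1 of \cite{TH26}]\label{thm:main}
For every $\theta$ and $k$, the derivative $\partial v_\theta/\partial\theta_k$ exists, and
\begin{equation}\label{eq:gradient}
 \frac{\partial v_\theta}{\partial\theta_k}
 =\sum_{t\ge0}\gamma^t\SPSR_k\bigl(\rho_\theta^{(t)},\Phi_\theta^{(t)},O_\theta^{(t)}\bigr).
\end{equation}
If \eqref{eq:suffix} holds, the estimate in Algorithm~\ref{alg:pg} satisfies $\E[\widehat g_k]=\partial v_\theta/\partial\theta_k$.
\end{theorem}

To prove this, we switch the blocks from $\theta$ to $\theta+he_k$ in chronological order. When block $t$ is switched, all later blocks still use $\theta$, so the change in return is measured by the fixed observable $\gamma^tO_\theta^{(t)}$. Divided by $h$, this change is at most $2B\gamma^t$ in absolute value and tends to the $t$-th term of \eqref{eq:gradient}. Appendix~\ref{app:main} gives the complete argument.

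\subsection{Convergence analysis}

Each term of \eqref{eq:gradient} is itself a combination of discounted returns, so Theorem~\ref{thm:main} can be applied to it again. This yields the following analogue of a classical smoothness bound \cite{ZKZB19}.

\begin{proposition}\label{prop:smooth}
The gradient $\nabla v_\theta$ is $L$-Lipschitz on $\mathbb R^d$ in the Euclidean norm, with $L=4d(1+\gamma)R_{\max}/(1-\gamma)^3$.
\end{proposition}

Let $\theta_{n+1}=\theta_n+\alpha_n\widehat g_n$ be the iterates of Algorithm~\ref{alg:pg}, where $n$ counts iterations. Let $\mathcal F_n$ be the history before $\widehat g_n$ is drawn. Under \eqref{eq:suffix}, every coordinate of $\widehat g_n$ has absolute value at most $2B/(1-\gamma)$. Thus
\begin{equation}\label{eq:moment}
 \E\bigl[\|\widehat g_n\|_2^2\mid\mathcal F_n\bigr]\le G^2
\end{equation}
with $G=2\sqrt d\,B/(1-\gamma)$. The same holds for sample averages of outcomes in $[-B,B]$. The next theorem applies to any unbiased implementation that satisfies \eqref{eq:moment} for some constant $G$.

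\begin{theorem}[Convergence to stationarity]\label{thm:conv}
Assume \eqref{eq:suffix}, and let $\alpha_n>0$ satisfy $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$. Then, almost surely,
\[
 \sum_n\alpha_n\|\nabla v_{\theta_n}\|_2^2<\infty
 \qquad\text{and}\qquad
 \nabla v_{\theta_n}\to0.
\]
If also $\sum_n\Pr(\|\widehat g_n-\nabla v_{\theta_n}\|_2>\varepsilon)<\infty$ for every $\varepsilon>0$, then $\widehat g_n\to0$ almost surely.
\end{theorem}

This is Theorem~2 of \cite{TH26} without its smoothness hypothesis. Both results of this subsection are proved in Appendix~\ref{app:conv}.

\subsection{Finite-horizon optimization}

For a horizon $T\ge1$, the algorithm draws $\tau\in\{0,\dots,T-1\}$ with probability $\gamma^\tau/Z_T$, where $Z_T=(1-\gamma^T)/(1-\gamma)$. It multiplies the sampled $\SPSR_k$ term by $Z_T$ in place of $1/(1-\gamma)$.

\begin{theorem}[Finite horizon; Theorem~3 of \cite{TH26}]\label{thm:finite}
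Suppose that $\ev{\widehat V_\theta^{(t)}}{\rho}=\ev{V_\theta^{(T:t)}}{\rho}$ for all states $\rho$ and all $t\le T$. Then $\E[\widehat g_k]=\partial v_\theta^{(T)}/\partial\theta_k$.
\end{theorem}

\begin{proof}
For $t\ge T$, set $\widehat R^{(t)}=0$ and let $\mathcal E^{(t)}$ and $\mathcal G^{(t)}$ be identities. Then $v_\theta=v_\theta^{(T)}$, $V_\theta^{(t)}=V_\theta^{(T:t)}$ for $t\le T$, and $O_\theta^{(t)}=0$ for $t\ge T$. The series \eqref{eq:gradient} reduces to its first $T$ terms, whose sum is $\E[\widehat g_k]$.
\end{proof}

\section{Conclusion and future work}

The sampled-block estimator is unbiased because a change in a shared parameter is a sum of changes in single blocks. Writing this sum before differentiating proves that the gradient exists and computes it in the same step. The resulting formula also supplies the smoothness needed for convergence.

\paragraph{Limitations and future work.}
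The model and the algorithm are those of \cite{TH26}, and our proof does not reduce their circuit depth or memory. We have not optimized the constant $L$. Theorem~\ref{thm:conv} says nothing about the quality of the stationary points, which would require properties of the policy class beyond (H1).

\begin{thebibliography}{WIWL22}

\bibitem[BKK20]{BKK20}
S.~Bhatt, A.~Koppel, and V.~Krishnamurthy.
Policy gradient using weak derivatives for reinforcement learning.
arXiv:2004.04843, 2020.

\bibitem[BT00]{BT00}
D.~P. Bertsekas and J.~N. Tsitsiklis.
Gradient convergence in gradient methods with errors.
\emph{SIAM Journal on Optimization}, 10(3):627--642, 2000.

\bibitem[CC97]{CC97}
X.-R. Cao and H.-F. Chen.
Perturbation realization, potentials, and sensitivity analysis of Markov processes.
\emph{IEEE Transactions on Automatic Control}, 42(10):1382--1393, 1997.

\bibitem[CG04]{CG04}
X.-R. Cao and X.~Guo.
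A unified approach to Markov decision problems and performance sensitivity analysis with discounted and average criteria: multichain cases.
\emph{Automatica}, 40:1749--1759, 2004.

\bibitem[KL02]{KL02}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, 2002.

\bibitem[MNKF18]{MNKF18}
K.~Mitarai, M.~Negoro, M.~Kitagawa, and K.~Fujii.
Quantum circuit learning.
\emph{Physical Review A}, 98:032309, 2018.

\bibitem[SBG+19]{SBG19}
M.~Schuld, V.~Bergholm, C.~Gogolin, J.~Izaac, and N.~Killoran.
Evaluating analytic gradients on quantum hardware.
\emph{Physical Review A}, 99:032331, 2019.

\bibitem[Sib26]{Sib26}
N.~H. Siboni.
On the ``causality'' step in policy gradient derivations: a pedagogical reconciliation of full return and reward-to-go.
arXiv:2604.04686, 2026.

\bibitem[SMSM00]{SMSM00}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour.
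Policy gradient methods for reinforcement learning with function approximation.
In \emph{Advances in Neural Information Processing Systems 12}, pages 1057--1063, 2000.

\bibitem[Tao97]{Tao97}
G.~Tao.
A simple alternative to the Barb\u{a}lat lemma.
\emph{IEEE Transactions on Automatic Control}, 42(5):698, 1997.

\bibitem[TH26]{TH26}
A.~Tavakoli and M.~Heidari.
A new framework for quantum reinforcement learning.
arXiv:2611.14731, 2026.

\bibitem[WIWL22]{WIWL22}
D.~Wierichs, J.~Izaac, C.~Wang, and C.~Y.-Y. Lin.
General parameter-shift rules for quantum gradients.
\emph{Quantum}, 6:677, 2022.

\bibitem[WYS+26]{WYS26}
X.~Wang, C.~Yang, C.~A. Somasundaram, J.~Thompson, and M.~Gu.
Learning quantum-samplers for stochastic processes with quantum sequence models.
arXiv:2603.24069, 2026.

\bibitem[ZKZB19]{ZKZB19}
K.~Zhang, A.~Koppel, H.~Zhu, and T.~Ba\c{s}ar.
Global convergence of policy gradient methods to (almost) locally optimal policies.
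arXiv:1906.08383, 2019.

\end{thebibliography}

\appendix

\section{Proofs for infinite-horizon optimization}

\subsection{Proof of Lemma~\ref{lem:value}}\label{app:value}

By (H2),
\[
 V_\theta^{(T:t)}=\sum_{j=t}^{T-1}\gamma^{j-t}
   \bigl(\Phi_\theta^{(j+1:t)}\bigr)^\dagger\bigl(\widehat R^{(j)}\bigr).
\]
The $j$-th term does not depend on $T$ and has norm at most $\gamma^{j-t}R_{\max}$. So the series converges, $\|V_\theta^{(t)}\|\le B$, and $\|O_\theta^{(t)}\|\le R_{\max}+\gamma B=B$. Factoring $(\Phi_\theta^{(t)})^\dagger$ out of the series gives the formula for $V_\theta^{(t)}$. Evaluating the series for $t=0$ on $\rho^{(0)}$ gives the formula for $v_\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $\theta$ and $k$, and define
\[
 f_t(h,s)=\Tr\Bigl[O_\theta^{(t)}\,
   \Phi_{\theta+se_k}^{(t)}\bigl(\rho_{\theta+he_k}^{(t)}\bigr)\Bigr],
 \qquad\text{so that } |f_t|\le B.
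\]
Conjugation by $e^{-isP/2}=\cos(s/2)I-i\sin(s/2)P$ is a combination of three fixed linear maps with coefficients $1$, $\cos s$, and $\sin s$. By (H1), $f_t$ is therefore a trigonometric polynomial in $(h,s)$, of degree at most $m_k$ in $s$. So \eqref{eq:shift} gives
\begin{equation}\label{eq:oneblock}
 \partial_sf_t(0,0)=\SPSR_k\bigl(\rho_\theta^{(t)},\Phi_\theta^{(t)},O_\theta^{(t)}\bigr),
 \qquad
 |\partial_sf_t(h,s)|\le2B.
\end{equation}

By Lemma~\ref{lem:value}, $f_t(h,0)=\Tr\bigl[V_\theta^{(t)}\rho_{\theta+he_k}^{(t)}\bigr]$. Hence
\[
 f_0(h,0)=v_\theta,
 \qquad
 f_t(h,h)-\gamma f_{t+1}(h,0)=\Tr\bigl[\widehat R^{(t)}\rho_{\theta+he_k}^{(t+1)}\bigr].
\]
Multiply the second identity by $\gamma^t$ and sum over $t\ge0$. All series converge absolutely, and the right side sums to $v_{\theta+he_k}$. Reindexing, and then applying the mean value theorem to each term, we obtain
\[
 \frac{v_{\theta+he_k}-v_\theta}{h}
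 =\sum_{t\ge0}\gamma^t\,\frac{f_t(h,h)-f_t(h,0)}{h}
 =\sum_{t\ge0}\gamma^t\,\partial_sf_t(h,s_{t,h}),
 \qquad |s_{t,h}|\le|h|.
\]
As $h\to0$, the $t$-th term tends to $\gamma^t\partial_sf_t(0,0)$ by continuity. It is bounded by the summable sequence $2B\gamma^t$, so we may pass to the limit term by term. With \eqref{eq:oneblock}, this shows that the derivative exists and equals \eqref{eq:gradient}.

Finally, by \eqref{eq:suffix}, $\widehat R^{(t)}+\gamma\widehat V_\theta^{(t+1)}$ and $O_\theta^{(t)}$ have the same mean on every state. The $t$-th term of \eqref{eq:gradient} is thus $\Pr(\tau=t)$ times the value of $\widehat g_k$ when $\tau=t$, and the sum is $\E[\widehat g_k]$. \qed

\section{Convergence analysis}\label{app:conv}

\subsection{Proof of Proposition~\ref{prop:smooth}}

Fix $k$ and write $D_{m_k}f(0)=\sum_ab_af(\phi_a)$, where $\sum_a|b_a|\le2$. Given $t$ and $a$, modify the interaction by replacing block $t$ with $\Phi_{\theta+\phi_ae_k}^{(t)}$ and all rewards before time $t$ with zero. Its return is
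\[
 w_\theta^{t,a}=\gamma^t\Tr\Bigl[O_\theta^{(t)}\,
   \Phi_{\theta+\phi_ae_k}^{(t)}\bigl(\rho_\theta^{(t)}\bigr)\Bigr],
\]
so \eqref{eq:gradient} reads $\partial_kv_\theta=\sum_t\sum_ab_aw_\theta^{t,a}$.

A constant shift only inserts fixed gates, so the modified interaction satisfies (H1), and it inherits (H2). Let $\widetilde O_\theta^{(u)}$ be its observables from Lemma~\ref{lem:value}. Since its rewards start at time $t$, we have $\gamma^u\|\widetilde O_\theta^{(u)}\|\le B\gamma^{\max(t,u)}$. Applying \eqref{eq:gradient} to this interaction gives
\[
 |\partial_jw_\theta^{t,a}|\le2B\sum_{u\ge0}\gamma^{\max(t,u)}
 \qquad\text{for all $j$ and $\theta$}.
\]
Moving from $\theta$ to $\eta$ one coordinate at a time, we conclude that
\[
 |\partial_kv_\eta-\partial_kv_\theta|
 \le4B\,\|\eta-\theta\|_1\sum_{t,u\ge0}\gamma^{\max(t,u)}
 =\frac{4B(1+\gamma)}{(1-\gamma)^2}\,\|\eta-\theta\|_1,
\]
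because exactly $2n+1$ pairs $(t,u)$ have maximum $n$. The inequalities $\|x\|_2\le\sqrt d\,\|x\|_\infty$ and $\|x\|_1\le\sqrt d\,\|x\|_2$ give the stated $L$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}

Given smoothness and unbiasedness, this is a standard fact about stochastic gradients (compare \cite{BT00}). We include a direct proof. The use of cubes adapts G.~Tao's argument for a variant of Barb\u{a}lat's lemma \cite{Tao97}.

Put $x_n=\|\nabla v_{\theta_n}\|_2$. Theorem~\ref{thm:main} gives $\E[\widehat g_n\mid\mathcal F_n]=\nabla v_{\theta_n}$, so $x_n\le\E[\|\widehat g_n\|_2\mid\mathcal F_n]\le G$ by \eqref{eq:moment}. Integrating the $L$-Lipschitz gradient along one step gives
\[
 v_{\theta_{n+1}}-v_{\theta_n}
 \ge\alpha_n\nabla v_{\theta_n}\cdot\widehat g_n-\tfrac L2\alpha_n^2\|\widehat g_n\|_2^2.
\]
Take expectations and sum over $n$. Since $|v_\theta|\le B$,
\[
 \E\sum_n\alpha_nx_n^2\le2B+\tfrac12LG^2\sum_n\alpha_n^2<\infty,
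\]
which proves the first claim.

Next, $|x_{n+1}-x_n|\le L\alpha_n\|\widehat g_n\|_2$. Taylor's theorem gives $|y^3-x^3|\le3x^2|y-x|+3G|y-x|^2$ for $x,y\in[0,G]$. Therefore
\[
 \E|x_{n+1}^3-x_n^3|\le3LG\,\alpha_n\E[x_n^2]+3L^2G^3\alpha_n^2.
\]
The right side is summable, so $x_n^3$ converges almost surely. The limit is zero because $\sum_n\alpha_nx_n^2<\infty$ while $\sum_n\alpha_n=\infty$.

Under the additional hypothesis, the Borel--Cantelli lemma with $\varepsilon=1,\frac12,\frac13,\dots$ gives $\widehat g_n-\nabla v_{\theta_n}\to0$ almost surely. Hence $\widehat g_n\to0$ almost surely. \qed

\section{The two model conventions}\label{app:examples}

In both examples, $d=1$ and the registers $S$, $A$, $R$, and $C^{(t)}$ are qubits, with Pauli operators $X$ and $Z$. The channel $\mathcal G^{(0)}$ swaps $R$ with $C^{(0)}$, and $\widehat R^{(t)}=0$ for $t\ge1$. Unless stated otherwise, qubits start in $|0\rangle$ and channels are identities. Only $\tau=0$ contributes to $\E[\widehat g]$.

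\paragraph{Stored rewards must be preserved.}
Let the policy apply $e^{-i\theta X/2}$ to $A$, let $\mathcal E^{(0)}$ be a CNOT from $A$ to $R$, and let $\widehat R^{(0)}=Z$. The expected reward after the first step is $\cos\theta$, so $\E[\widehat g]=-\sin\theta$. Now let $\mathcal G^{(1)}$ reset $C^{(0)}$ to $|0\rangle$, which violates (H2). The estimator is unchanged, but $v_\theta=1$ for all $\theta$.

\paragraph{Occurrences must be counted as in (H1).}
Start $S$ in $|+\rangle$, and let the policy apply $e^{-i\theta Z/2}$ to $A$ when $S$ is in $|1\rangle$. Let $\mathcal E^{(0)}$ swap $S$ with $R$, and let $\widehat R^{(0)}=X$. Then $v_\theta=\cos(\theta/2)$. If this controlled rotation were counted as one occurrence, the two-term rule would give $\E[\widehat g]=-\sin(\theta/2)/\sqrt2$, which is $\sqrt2$ times the derivative.

Controlled rotations are nevertheless covered by Theorem~\ref{thm:main}. For an orthogonal projector $F$ on the control register,
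\[
 e^{-i\theta F\otimes P}=e^{-i\theta(I\otimes P)/2}\;e^{-i\theta((2F-I)\otimes P)/2}.
\]
Thus a controlled rotation through the angle $2\theta$ counts as two occurrences of $\theta$ in the sense of (H1), and the four-term rule applies.

\end{document}
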